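\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\G}{\Gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathds 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Sing}{Sing}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Optimal Robin sets in the Dirichlet limit: convergence of the interfaces, sharp rate and a selection principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
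\maketitle

\begin{abstract}
Let $u$ solve $-\Delta u=f$ with the boundary condition $\partial_\nu u+\alpha\one_\G u=0$, where $f\geq0$ is bounded and non-zero and $\Om\subset\R^d$ is a bounded domain with connected $\mathscr C^3$ boundary. Mazari and Privat proved that, for $j$ of class $\mathscr C^2$ with $j'>0$, the non-energetic criterion $\int_\Om j(u)$ has a maximiser among the sets $\G\subset\partial\Om$ of prescribed measure. For large $\alpha$, this problem is meant to approximate the optimal placement of a Dirichlet condition. We describe this singular limit. Along subsequences, the optimal Robin sets converge to an optimal Dirichlet set. Their interfaces converge in $\mathscr C^1$ away from a singular set, which is empty if $d\leq3$ and has dimension at most $d-4$ otherwise. In every dimension, the optimal values differ by $(\mathfrak m/\pi+o(1))\log\alpha/\alpha$, where $\mathfrak m$ is the maximum, over the optimal Dirichlet sets, of the perimeter times the Lagrange multiplier. Only the sets that achieve $\mathfrak m$ can be limits of optimal Robin sets. For almost every value of the constraint, these are the optimal Dirichlet sets of \emph{largest} perimeter.
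\end{abstract}

\noindent\textbf{Keywords:} Robin boundary conditions, Mixed boundary conditions, Shape optimisation, Singular perturbations, Thin one-phase problem, Boundary Harnack principle.

\medskip
\noindent\textbf{AMS classification:} 49Q10, 35R35, 35B25.

\section{Introduction}
\subsection{Scope of the article, informal presentation of the problem}
\subsubsection{Informal presentation of the problem}
A body is heated from within and is insulated everywhere except on a part $\G$ of its boundary, of prescribed area. One wants to place $\G$ so that the body stays as warm as possible. The heat loss through $\G$ can be modelled by a Dirichlet condition, or by a Robin condition with a large coefficient $\alpha$. For a fixed $\G$ the two models are close. This article asks whether their \emph{optimal designs} are close, and in which sense.

\paragraph{Context} Mazari and Privat \cite{MP} introduced the Robin problem as an approximation of the Dirichlet--Neumann one, and proved that it has optimal sets for monotone criteria. In \cite[Remark 1]{MP} they suggest that the two families of optimisers should look alike, while expecting that different tools would be needed to study them.

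There are three obstacles to such a comparison. First, the criterion is non-energetic, so that the optimal state is not known to minimise any free boundary functional. Second, the two free boundary problems are of different types. For finite $\alpha$ one meets an unstable obstacle problem, whose solution varies like $t\log(1/|t|)$ across the interface. For $\alpha=\infty$ one meets a Bernoulli problem, whose solution varies like $\sqrt{t^+}$. Third, replacing Dirichlet by Robin conditions increases the criterion by an amount proportional to the perimeter of $\G$. The approximation thus \emph{rewards} long interfaces, and convergence in measure does not prevent the optimal sets from developing wiggles, holes or islands.

We prove that this does not happen away from a small singular set. We then compute the reward, and show that it restricts which optimal Dirichlet sets can be approximated.

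\subsubsection{Plan of the introduction}
The problem is set up in section \ref{Se:Pb} and the results are stated in sections \ref{Se:R1}--\ref{Se:R2}. Section \ref{Se:Tech} explains the method and section \ref{Se:Bib} discusses earlier work.

\subsubsection{Problem under consideration in this article}\label{Se:Pb}
Throughout, we assume that
\begin{gather}
\Om\subset\R^d,\ d\geq2,\text{ is a bounded domain and $\partial\Om$ is connected and of class }\mathscr C^3,\tag{$\mathbf H_\Om$}\label{HO}\\
f\in L^\infty(\Om),\quad f\geq0,\quad f\not\equiv0,\tag{$\mathbf H_f$}\label{Hf}\\
j\in\mathscr C^2([0,\infty)),\quad j'>0\text{ on }(0,\infty).\tag{$\mathbf H_j$}\label{Hj}
\end{gather}
We set $n=d-1$, write $|S|=\mathcal H^n(S)$ for subsets of $\partial\Om$ or of $\R^n$, and fix $V_0\in(0,|\partial\Om|)$.

\paragraph{State equation} For $\G\subset\partial\Om$ of positive measure and $\alpha\in[1,\infty)$, the state $u_\alpha^\G$ solves
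\[
-\Delta u=f\ \text{ in }\Om,\qquad \partial_\nu u+\alpha\one_\G u=0\ \text{ on }\partial\Om .
\]
The Dirichlet--Neumann state $u_\infty^\G$ is the minimiser of $\int_\Om|\nabla w|^2-2\int_\Om fw$ on
\[
H^1_\G=\{w\in H^1(\Om):w=0\ \mathcal H^n\text{-a.e. on }\G\}.
\]
In both cases, the adjoint state $p_\alpha^\G$ solves the same problem with $f$ replaced by $j'(u_\alpha^\G)$.

\paragraph{Optimisation problems} For $\alpha\in[1,\infty]$ we consider
\begin{equation}\tag{$\mathbf P_\alpha$}\label{P}
M_\alpha=\sup_{|\G|=V_0}\mathcal J_\alpha(\G),\qquad \mathcal J_\alpha(\G)=\int_\Om j(u_\alpha^\G).
\end{equation}
For finite $\alpha$ the supremum is attained \cite[Theorem 2]{MP}.

Sets are identified up to null sets. We write $\G^c=\partial\Om\setminus\G$, we denote by $\overline\G$ the support of the measure $\one_\G\mathcal H^n$, and we define the \emph{interface} and the \emph{perimeter} by
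\[
\partial\G=\overline\G\cap\overline{\G^c},\qquad \Per(\G)=\mathcal H^{d-2}(\partial\G).
\]
When $d=2$, a hypersurface of $\partial\Om$ is a discrete set of points.

\subsection{First results: the geometry of optimal sets}\label{Se:R1}
We start with the limit problem. This statement provides the objects that enter the two main theorems.

\begin{theorem}\label{Th1}
Assume \eqref{HO}, \eqref{Hf} and \eqref{Hj}. Then $(\mathbf P_\infty)$ has a solution, and every solution $\G$ has the following properties.
\begin{itemize}
\item[(i)] $u_\infty^\G\in\mathscr C^{0,1/2}(\overline\Om)$, $\G=\{u^\G_\infty=0\}$ up to a null set, and $0<\Per(\G)<\infty$.
\item[(ii)] $\partial\G=\Reg(\G)\sqcup\Sing(\G)$. Near each point of $\Reg(\G)$, $\G$ is one side of a $\mathscr C^{1,\kappa}$ hypersurface of $\partial\Om$, for some $\kappa>0$. The set $\Sing(\G)$ is closed. It is empty if $d\leq3$, and has Hausdorff dimension at most $d-4$ otherwise.
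\item[(iii)] There is a constant $\Lambda_\G>0$, the Lagrange multiplier of the constraint, such that
\[
\lim_{t\to0^+}\frac{(u_\infty^\G\, p_\infty^\G)(x-t\nu(x))}{t}=\frac2\pi\Lambda_\G\qquad\text{for all }x\in\Reg(\G).
\]
\end{itemize}
\end{theorem}

Our first main result is that the optimal Robin sets inherit this picture.

\begin{theorem}\label{Th2}
Assume \eqref{HO}, \eqref{Hf} and \eqref{Hj}. Let $\alpha_k\to\infty$ be finite and let $\G_k$ solve $(\mathbf P_{\alpha_k})$. Along a subsequence, $|\G_k\triangle\G_\infty|\to0$ for some solution $\G_\infty$ of $(\mathbf P_\infty)$. Along any such subsequence:
\begin{itemize}
\item[(i)] the states are bounded in $\mathscr C^{0,1/2}(\overline\Om)$, and $\partial\G_k\to\partial\G_\infty$ in the Hausdorff distance;
\item[(ii)] each point of $\Reg(\G_\infty)$ has a coordinate neighbourhood in $\partial\Om$, independent of $k$, in which $\G_\infty$ and, for large $k$, $\G_k$ are the subgraphs of $\mathscr C^1$ functions $\psi_\infty$ and $\psi_k$, with $\psi_k\to\psi_\infty$ in $\mathscr C^1$.
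\end{itemize}
In particular, if $d\leq 3$ and $\alpha$ is large enough, every solution of \eqref{P} has a $\mathscr C^1$ interface and is diffeomorphic to a solution of $(\mathbf P_\infty)$.
\end{theorem}

\subsection{Second result: the optimal value and the selection principle}\label{Se:R2}
The next theorem holds in every dimension, whether or not singular points are present.

\begin{theorem}\label{Th3}
Assume \eqref{HO}, \eqref{Hf} and \eqref{Hj}. The quantity $\Lambda_\G\Per(\G)$ attains a maximum $\mathfrak m\in(0,\infty)$ among the solutions $\G$ of $(\mathbf P_\infty)$. Moreover:
\begin{itemize}
\item[(i)] as $\alpha\to\infty$,
\[
M_\alpha=M_\infty+\frac{\mathfrak m}{\pi}\,\frac{\log\alpha}{\alpha}+o\Big(\frac{\log\alpha}{\alpha}\Big);
\]
\item[(ii)] every limit $\G_\infty$ in Theorem \ref{Th2} satisfies $\Lambda_{\G_\infty}\Per(\G_\infty)=\mathfrak m$;
\item[(iii)] for almost every $V_0$, all solutions of $(\mathbf P_\infty)$ have the same multiplier $-dM_\infty/dV_0$. For these $V_0$, every such limit has the largest perimeter among the solutions of $(\mathbf P_\infty)$.
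\end{itemize}
\end{theorem}

\begin{remark}[Range of the results]
We treat the maximisation of distributed criteria for the linear equation. The boundary criteria and the semilinear models of \cite{MP} are not covered. If $d\geq4$, we do not claim that $\partial\G_k$ is regular near $\Sing(\G_\infty)$.
\end{remark}

\subsection{Comments on the proofs and technical context}\label{Se:Tech}
\paragraph{Reduction to an energy} The ratio $p/u$ is H\"older continuous at the boundary, with a bound that does not depend on the Robin coefficient. For perturbations that only add to $\G$, or only remove from it, the criterion therefore varies almost like a multiple of the compliance. This yields an almost minimality property that is uniform in $\alpha$, the value $\alpha=\infty$ included (Proposition \ref{Pr:AM}).

\paragraph{Three ranges of scales} At scales $r\gg1/\alpha$, a truncation of the state almost minimises the thin one-phase functional. A short lattice argument (Lemma \ref{Le:Stab}) puts it within a power of the error from an exact minimiser. Hence flatness propagates down to the scale $1/\alpha$. At that scale, a sliding argument shows that the interface is asymptotically a hyperplane. Below it, the slope of the switching function $up$ grows logarithmically as the scale decreases, and this freezes its direction.

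\paragraph{The rate} At distance $\ell$ from the regular part of the interface, with $1/\alpha\ll\ell\ll1$, the product of the fluxes of $u$ and $p$ is close to $\Lambda/(\pi\ell)$. Integrating in $\ell$ gives the logarithm. A covering estimate, uniform in $\alpha$, shows that the singular set does not contribute.

\subsection{Related works and bibliographical references}\label{Se:Bib}
\paragraph{Placement of boundary conditions} Denzler \cite{De} proved the existence of optimal Dirichlet windows for the first eigenvalue. Our existence proof is a monotonicity argument in the spirit of \cite{BDM}. Robin regularisations of mixed conditions are used for numerical shape optimisation in \cite{DLO}. For a fixed partition of the boundary of a planar domain, the limit $\alpha\to\infty$ and its logarithmic terms were analysed by Costabel and Dauge \cite{CD}. Expansions for fixed sets can only bound $M_\alpha$ from below; the upper bound requires estimates on the optimisers. A related singular limit, for an eigenvalue with an interior weight, is studied in \cite{MPV}.

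\paragraph{Non-energetic problems} Using a boundary Harnack principle to compare state and adjoint goes back to \cite{ACS}; see \cite{BMMTV} for integral functionals of a Dirichlet domain. The regularity of optimal sets for interior bilinear controls of fixed amplitude is studied in \cite{FMP}. Boundary Harnack estimates for Robin and mixed conditions can be found in \cite{DDEMM,MaP,Ha}. We claim no novelty for Lemma \ref{Le:BH}, which we deduce from a Carleson estimate as in \cite{Ai}.

\paragraph{Free boundaries and their singular perturbations} We rely on the theory of the thin one-phase problem \cite{CRS,DR,DS1}, which was extended to almost minimisers in \cite{DS2}. Uniform H\"older estimates for smooth boundary reactions approximating this problem are proved in \cite{PSS}. For interior reactions, the uniform regularity of transition layers is studied in \cite{CC,Sa,Wa,AuS}. Concluding from a unique blow-down by the sliding method \cite{BN} is in the spirit of \cite{Wa}. The model problem below the scale $1/\alpha$ is that of \cite{AS}. Following a logarithmically growing coefficient across scales is an idea of \cite{ASW}. We know of no earlier result on the $\mathscr C^1$ convergence of the optimal interfaces of \eqref{P}, or on the rate of convergence of $M_\alpha$.

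\section{Preliminary material}\label{Se:Prelim}
Let $B_r^+=B_r\cap\{y_d>0\}$ and $B_r'=B_r\cap\{y_d=0\}\subset\R^n$. Given $x\in\partial\Om$, identify $T_x\partial\Om$ isometrically with $\R^n$, let $Y$ parametrise $\partial\Om$ as a graph over this plane, and set
\[
X(y',y_d)=Y(y')-y_d\,\nu(Y(y')),\qquad \Om_r(x)=X(B_r^+),\qquad\Sigma_r(x)=X(B_r').
\]
These charts are uniformly $\mathscr C^2$. They turn the Dirichlet integral into $\int A\nabla w\cdot\nabla w$ with $A=I+O(|y|)$, and their volume and surface Jacobians are $1+O(|y|)$. The radius $r_0>0$ and the exponents $\gamma,\kappa\in(0,1/2)$ will be decreased finitely many times.

\subsection{Estimates that do not depend on the Robin coefficient}
The four lemmas of this subsection are proved in Appendix \ref{Ap}.

\begin{lemma}\label{Le:BH}
Let $A$ be symmetric, bounded and uniformly elliptic, and let $0\leq\beta\in L^\infty(B_1')$. Consider the problem $\dv(A\nabla w)=0$ in $B_1^+$, $A\nabla w\cdot\nu+\beta w=0$ on $B_1'$, and let $u$ be a positive weak solution. With $C,\gamma$ depending only on $d$ and on the ellipticity constants:
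\begin{itemize}
\item[(i)] every subsolution $w\geq0$ satisfies $w\leq C(\sup w)\,u/u(e_d/2)$ in $B_{1/8}^+$;
\item[(ii)] every positive solution $w$ satisfies $\osc_{B_\rho^+}\log(w/u)\leq C\rho^\gamma$ for $\rho\leq1/16$.
\end{itemize}
\end{lemma}

We call $\beta\in L^\infty(\partial\Om)$ \emph{admissible} if $\beta\geq0$ and $\int_{\partial\Om}\min(\beta,1)\geq V_0/2$. We set
\[
a_\beta(w,z)=\int_\Om\nabla w\cdot\nabla z+\int_{\partial\Om}\beta wz,\qquad\|w\|_\beta^2=a_\beta(w,w).
\]
Let $G_\beta g$ be the solution of the Robin problem with source $g$, and let $u_\beta=G_\beta f$ and $p_\beta=G_\beta j'(u_\beta)$. By \cite[section 2]{MP} and monotonicity in $\beta$, we have $\|w\|_{H^1}\leq C\|w\|_\beta$ and $u_\beta\leq C_0$, and $u_\beta$ is continuous and positive on $\overline\Om$. Let $v\in\mathscr C^1(\overline\Om)$ solve $-\Delta v=f$ with $v=0$ on $\partial\Om$. By Hopf's lemma,
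\begin{equation}\label{Eq:Hopf}
u_\beta\geq v\geq c\dist(\cdot,\partial\Om),\qquad b:=-\partial_\nu v\geq c .
\end{equation}
Here and in the next three lemmas, constants do not depend on the coefficients.

\begin{lemma}\label{Le:Psi}
Let $\beta,\beta'$ be admissible and $x\in\partial\Om$.
\begin{itemize}
\item[(i)] $\Psi=p_\beta/u_\beta$ satisfies $c\leq\Psi\leq C$, and $\osc_{\Om_r(x)}\Psi\leq Cr^\gamma$ for $r\leq r_0$.
\item[(ii)] If $\beta=\beta'$ on $\Sigma_s(x)$ and $16t\leq s\leq r_0$, then $\osc_{\Om_t(x)}\log(u_\beta/u_{\beta'})\leq C((t/s)^\gamma+s^{1/2})$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{Le:Ord}
Let $\beta,\beta'$ be admissible, with $\beta\leq\beta'$ or $\beta'\leq\beta$. Let $u,p$ and $u',p'$ be the associated states and adjoints. Set $\delta F=\int_\Om f(u'-u)$ and $\delta J=\int_\Om(j(u')-j(u))$. Then
\begin{gather*}
\delta F=\int_{\partial\Om}(\beta-\beta')u'u,\qquad \delta J=\int_{\partial\Om}(\beta-\beta')u'p+O\big(|\delta F|^{1+\frac2{d+2}}\big),\\
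|\delta F|\leq C|\delta J|,\qquad\|u'-u\|^2_{\beta\wedge\beta'}+\|p'-p\|^2_{\beta\wedge\beta'}\leq C|\delta F|.
\end{gather*}
\end{lemma}

Let $\xi\in\mathscr C^2_c(\R^d;\R^d)$ be tangent to $\partial\Om$, with flow $\Phi_t$. With $u=u_\alpha^\G$ and $p=p_\alpha^\G$, set
\[
D_\alpha(\G)=-\int_\Om(j'(u)\nabla u+f\nabla p)\cdot\xi-\int_\Om(\dv\xi\,I-D\xi-D\xi^T)\nabla u\cdot\nabla p-\alpha\int_\G up\dv_\tau\xi ,
\]
where $\dv_\tau$ is the tangential divergence.

\begin{lemma}\label{Le:Flow}
Let $|\G|,|S|\geq3V_0/4$. With constants that depend on $\xi$ but not on $\alpha,\G,S$,
\[
\mathcal J_\alpha(\Phi_t(\G))=\mathcal J_\alpha(\G)+tD_\alpha(\G)+O(|t|^{4/3})\quad\text{for small }t.
\]
If $S\subset\G$ or $\G\subset S$, then $|D_\alpha(S)-D_\alpha(\G)|\leq C|\delta F|^{1/2}$, where $\delta F=\int_\Om f(u_\alpha^S-u_\alpha^\G)$.
\end{lemma}

\paragraph{The case $\alpha=\infty$} Fix $\G$ and let $\alpha\to\infty$. Testing the equations against $H^1_\G$ shows that $u_\alpha^\G$ and $p_\alpha^\G$ converge weakly in $H^1$ to $u_\infty^\G$ and $p_\infty^\G$; the first convergence is decreasing. The energies converge as well. So the convergence is strong, and $\alpha\int_\G((u_\alpha^\G)^2+(p_\alpha^\G)^2)\to0$. Estimates that are uniform in $\alpha$ therefore extend to $\alpha=\infty$, the boundary term of $D_\infty$ being zero. In particular, the ratios $\Psi$, for $\alpha\in[1,\infty]$, extend to an equicontinuous family on $\overline\Om$.

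\subsection{The thin one-phase problem}
Set
\[
E(w;R)=\int_{B_R^+}|\nabla w|^2+|\{w>0\}\cap B_R'|,\qquad U_e(y)=\frac2{\sqrt\pi}\operatorname{Re}\sqrt{y'\cdot e+iy_d}\quad(e\in\mathbb S^{n-1}).
\]
A \emph{minimiser} in $B_R$ is a function $W\geq0$ that minimises $E(\cdot;R)$ given its values on the spherical part of $\partial B_R^+$. Its free boundary $F(W)$ is the boundary of $\{W>0\}\cap B_R'$ in $B_R'$. We use the following known facts. The references deal with the even extension of $W/\sqrt2$, and the case $n=1$ follows by adding a variable.
\begin{itemize}
\item[(T1)] \cite[section 3]{DS1} Minimisers exist for given boundary values and are harmonic in $B_R^+$. Their local $\mathscr C^{0,1/2}$ norm is bounded in terms of $\sup W$. If $W>0$ on $B_\delta'$, then $W(0)\geq c\sqrt\delta$. Locally uniform limits of minimisers are local minimisers.
\item[(T2)] \cite{DR}, \cite[section 3]{DS2} There are $\e_0,\gamma,C>0$ such that, if $W$ is a minimiser in $B_1$ with $0\in F(W)$ and $|W-U_e|\leq2\e_0$ in $B_1^+$, then $|W(y)-U_{e'}(y)|\leq C|y|^{1/2+\gamma}$ in $B_1^+$ for some $e'$.
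\item[(T3)] \cite[Theorem 1.1, Lemma 2.1, Proposition 3.13]{DS1} There is a closed set $\Sing(W)$ such that, for $y\in F(W)\setminus\Sing(W)$, the functions $r^{-1/2}W(y+r\,\cdot)$ converge to some $U_e$ as $r\to0$. It is empty if $n\leq2$, and $\mathcal H^q$-null for all $q>n-3$ otherwise.
\end{itemize}

Minimisers need not be unique. Nevertheless, almost minimisers are quantitatively close to them in a smaller ball.

\begin{lemma}\label{Le:Stab}
Let $w\geq0$ satisfy $E(w;3)\leq E(z;3)+\sigma$ for every $z$ equal to $w$ on the spherical part of $\partial B_3^+$. If $W$ is a minimiser in $B_2$ with the boundary values of $w$, then $\|w-W\|_{L^1(B_2^+)}\leq C\sqrt\sigma$.
\end{lemma}
\begin{proof}
Extend $W$ by $w$, and let $E_0$ be the infimum of $E(z;3)$. Since
\[
E(w\vee W;3)+E(w\wedge W;3)=E(w;3)+E(W;3)\leq2E_0+2\sigma,
\]
both $z=w\vee W$ and $z=w\wedge W$ satisfy $E(z;3)\leq E_0+2\sigma$. Let $\varphi=\zeta y_d^2$, where $\zeta\in\mathscr C_c^\infty(B_3)$ equals $1$ on $B_2$. As $\varphi$ vanishes on $B_3'$, the inequality $E(z+t\varphi;3)\geq E_0$, valid for all $t$, gives $|\int\nabla z\cdot\nabla\varphi|\leq C\sqrt\sigma$. The difference $h=|w-W|$ of the two functions $z$ vanishes outside $B_2$. Therefore
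\[
2\int h=-\int2y_d\,\partial_dh=-\int\nabla h\cdot\nabla\varphi\leq C\sqrt\sigma.\qedhere
\]
\end{proof}

\section{Uniform estimates for optimal sets}\label{Se:Unif}
\subsection{Compactness}
\begin{lemma}\label{Le:Cpt}
Let $\alpha_k\in[1,\infty]$ tend to $\infty$, and let $|\G_k|=V_0$ with $\liminf\mathcal J_{\alpha_k}(\G_k)\geq M_\infty$. Along a subsequence, $|\G_k\triangle\G_\infty|\to0$, where $\G_\infty$ solves $(\mathbf P_\infty)$. The states $u_k$ and the adjoints $p_k$ converge in $H^1(\Om)$ to $u=u_\infty^{\G_\infty}$ and $p=p_\infty^{\G_\infty}$. Moreover $\alpha_k\int_{\G_k}u_k^2\to0$, $p_k/u_k\to p/u$ uniformly, and $\G_\infty=\{u=0\}$ up to a null set.
\end{lemma}
\begin{proof}
We may assume that $u_k\rightharpoonup u$ and $p_k\rightharpoonup\bar p$ in $H^1$, and that $\one_{\G_k}\overset*\rightharpoonup\theta$. The set $S=\{\theta>0\}$ has measure at least $V_0$. By compactness of the trace, $\int\theta u^2=0$, so $u\in H^1_S$. Also $\int\nabla u\cdot\nabla\varphi\leq\int f\varphi$ for all $0\leq\varphi\in H^1(\Om)$. Taking $\varphi=(u-u_\infty^S)^+$ gives $u\leq u_\infty^S$.

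Suppose that $|S|>V_0$. Choose an open set $O\subset\partial\Om$ with $0<|S\cap O|\leq|S|-V_0$, and $\G\subset S\setminus O$ of measure $V_0$. Then $u_\infty^\G\geq u_\infty^S$. The two functions differ, because $u_\infty^\G>0$ on $O$ by Hopf's lemma. Hence $\mathcal J_\infty(\G)>\int j(u)\geq M_\infty$, which is absurd.

Thus $|S|=V_0$ and $\theta=\one_S$, so the sets converge in measure to $\G_\infty:=S$. From $u\leq u_\infty^S$ and $\int j(u)\geq M_\infty$ we see that $S$ is optimal and that $u=u_\infty^S$. The previous paragraph, applied to $\{u=0\}$ in place of $S$, shows that this set has measure $V_0$.

The energies $\int|\nabla u_k|^2+\alpha_k\int_{\G_k}u_k^2=\int fu_k$ tend to $\int|\nabla u|^2$. This gives the claims on $u_k$. By Lemma \ref{Le:Psi}, $\varphi=\bar p-p$ satisfies $|\varphi|\leq Cu$. Test the equation of $p_k$ with $(-Cu_k)\vee(\varphi\wedge Cu_k)$, which tends to $\varphi$ in $H^1$. The boundary term is $O(\alpha_k\int_{\G_k}u_k^2)$, so
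\[
\int\nabla\bar p\cdot\nabla\varphi=\int j'(u)\varphi=\int\nabla p\cdot\nabla\varphi.
\]
Hence $\bar p=p$, and the convergence is strong because the energies converge. The ratios converge uniformly by equicontinuity.
\end{proof}

The lemma applies to a maximising sequence of $(\mathbf P_\infty)$, which therefore has a solution. Since $M_\alpha\geq M_\infty$, it also applies to solutions of $(\mathbf P_{\alpha_k})$, and it gives $M_\alpha\to M_\infty$.

\paragraph{Standing convention} We fix solutions $\G_k$ of $(\mathbf P_{\alpha_k})$ that converge to $\G_\infty$ as in Lemma \ref{Le:Cpt}. A constant sequence with $\alpha_k=\infty$ is allowed. An \emph{optimal pair} $(\alpha,\G)$ is either $(\infty,\G_\infty)$ or $(\alpha_k,\G_k)$ with $k$ large. Its state, adjoint and ratio are $u$, $p$ and $\Psi$. \emph{Constants may depend on the sequence, but not on the pair.}

Since $\partial\Om$ is connected and $\one_{\G_\infty}$ is not constant, we can fix $\xi$ with $\int_{\G_\infty}\dv_\tau\xi=1$. For an optimal pair we set
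\[
\Lambda=-D_\alpha(\G)\Big/\int_\G\dv_\tau\xi,\qquad Q(x)=\Lambda/\Psi(x).
\]
By Lemma \ref{Le:Cpt}, $\Lambda_k\to\Lambda_\infty$. In particular $|\Lambda|\leq C$.

\subsection{Almost minimality}
\begin{proposition}\label{Pr:AM}
Let $(\alpha,\G)$ be an optimal pair, $x\in\partial\Om$ and $r\leq r_0$. Set
\[
\mathcal E(w,S)=\int_\Om|\nabla w|^2-2\int_\Om fw+\alpha\int_Sw^2-Q(x)|S|.
\]
If $\alpha=\infty$, the third term is $0$ for $w\in H^1_S$ and $+\infty$ otherwise. Then, whenever $0\leq w\in H^1(\Om)$ and $S\triangle\G\subset\Sigma_r(x)$,
\begin{equation}\label{Eq:AM}
\mathcal E(u,\G)\leq\mathcal E(w,S)+Cr^\gamma|S\triangle\G|.
\end{equation}
\end{proposition}
\begin{proof}
Assume first that $S\subset\G$ or $\G\subset S$. Let $\delta F$, $\delta J$ and $\delta V=|S|-|\G|$ be the increments from $\G$ to $S$. As $\min_w\mathcal E(w,S)=-\int fu_\alpha^S-Q(x)|S|$, we must prove that
\begin{equation}\label{Eq:Nest}
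\delta F+Q(x)\,\delta V\leq Cr^\gamma|\delta V|.
\end{equation}
Lemmas \ref{Le:Psi} and \ref{Le:Ord} give, for finite $\alpha$ and then for $\alpha=\infty$,
\begin{equation}\label{Eq:JF}
|\delta F|\leq C|\delta J|,\qquad|\delta J-\Psi(x)\delta F|\leq C\big(r^\gamma+|\delta F|^{\frac2{d+2}}\big)|\delta F|.
\end{equation}
There is $t=-\delta V/\int_\G\dv_\tau\xi+O(\delta V^2)$ such that $|\Phi_t(S)|=V_0$. By optimality, $\mathcal J_\alpha(\Phi_t(S))\leq\mathcal J_\alpha(\G)$. Lemma \ref{Le:Flow} then yields
\begin{equation}\label{Eq:JV}
\delta J+\Lambda\,\delta V\leq C|\delta V|\big(|\delta V|^{1/3}+|\delta F|^{1/2}\big).
\end{equation}
If $S\subset\G$, it follows that $0\leq\delta F\leq C\delta J\leq C|\delta V|$. If $\G\subset S$, then $\delta F\leq0$, and either the left-hand side of \eqref{Eq:Nest} is negative or $|\delta F|\leq C|\delta V|$. We may therefore assume that $|\delta F|\leq C|\delta V|\leq Cr^n$. Then \eqref{Eq:JF} and \eqref{Eq:JV} give \eqref{Eq:Nest}, with a smaller $\gamma$.

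For a general $S$, apply the nested case to both terms on the left of
\[
\mathcal E(u\vee w,\G\cap S)+\mathcal E(u\wedge w,\G\cup S)\leq\mathcal E(u,\G)+\mathcal E(w,S).\qedhere
\]
\end{proof}

For finite $\alpha$, take $w=u$ with $S=\G\setminus\Sigma_r(x)$ or $S=\G\cup\Sigma_r(x)$, and let $r\to0$. This gives
\begin{equation}\label{Eq:Switch}
\alpha u^2\leq Q\ \text{ on }\overline\G,\qquad\alpha u^2\geq Q\ \text{ on }\overline{\G^c}.
\end{equation}

\subsection{Growth of the state}
\begin{lemma}\label{Le:Hol}
For every optimal pair, $\int_{\Om_r(x)}|\nabla u|^2\leq Cr^n$ for $x\in\partial\Om$ and $r\leq r_0$, and $\|u\|_{\mathscr C^{0,1/2}(\overline\Om)}\leq C$. Moreover $\Lambda_\infty>0$, so that $c\leq Q\leq C$.
\end{lemma}
\begin{proof}
Let $w$ be equal to $u$ outside $\Om_r(x)$ and harmonic inside, with a Neumann condition on $\Sigma_r(x)$. With $S=\G\setminus\Sigma_r(x)$, \eqref{Eq:AM} gives $\int|\nabla(u-w)|^2\leq C(\Lambda^++r^\gamma)r^n$. By the gradient estimate for $w$,
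\[
\int_{\Om_\rho(x)}|\nabla u|^2\leq C\Big(\frac\rho r\Big)^d\int_{\Om_r(x)}|\nabla u|^2+C(\Lambda^++r^\gamma)r^n\qquad(\rho\leq r).
\]
Since $n<d$, Campanato's iteration gives the first claim. Interior estimates then give $|\nabla u|\leq C\dist(\cdot,\partial\Om)^{-1/2}$, hence the H\"older bound. If $\Lambda\leq0$, the same argument gives $u\in\mathscr C^{0,(1+\gamma)/2}(\overline\Om)$.

Suppose that $\Lambda_\infty\leq0$, and let $u=u_\infty^{\G_\infty}$. There is a small coordinate ball $O\subset\partial\Om$ on which $u>0$, with a point $x_0\in\partial O$ at which $u(x_0)=0$. Let $s$ be a $\mathscr C^2$ defining function of $O$ on $\partial\Om$, positive in $O$, with $|\nabla_\tau s|=1$ on $\partial O$. Extend it to be constant along normals, and write $s+i\dist(\cdot,\partial\Om)=\rho e^{i\vartheta}$. Choose $\frac12<\mu<\frac{1+\gamma}2$ and $0<\eta<-\cos(\mu\pi)$. The function $\phi=\rho^\mu(\cos(\mu\vartheta)+\eta)$ satisfies
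\[
\Delta\phi=\mu^2\eta\rho^{\mu-2}+O(\rho^{\mu-1})>0
\]
in a thin tube $\Om\cap\{\rho<\rho_0\}$. On $O$ we have $\partial_\nu\phi=\partial_\nu u=0$, and on the rest of $\partial\Om$ we have $\phi\leq0$. Finally, $\{\rho=\rho_0,\ \phi\geq0\}$ is a compact subset of $\{u>0\}$. The maximum principle gives $u\geq c\phi$ in the tube. So $u(x_0-t\nu)\geq ct^\mu$, which contradicts $u\in\mathscr C^{0,(1+\gamma)/2}(\overline\Om)$.
\end{proof}

\begin{lemma}\label{Le:ND}
For every optimal pair, $\sup_{\Om_r(x)}u\geq c\sqrt r$ for all $x\in\overline{\G^c}$ and $r\leq r_0$.
\end{lemma}
\begin{proof}
Let $m(r)=\sup_{\Om_r(x)}u$. We claim that there are $\rho,\e\in(0,1/8)$ such that
\begin{equation}\label{Eq:Decay}
r\leq\e,\quad\alpha r\geq1/\e,\quad m(r)\leq\e\sqrt r\qquad\Longrightarrow\qquad m(\rho r)\leq\sqrt\rho\,m(r).
\end{equation}
Consider pairs, points and radii that satisfy the hypotheses with $\e_i\to0$, and set $w_i(y)=u(X(ry))/m(r)$. Then $0\leq w_i\leq1$ in $B_1^+$, and the source term of $w_i$ is $O(r)$ by \eqref{Eq:Hopf}. By Caccioppoli's inequality, $w_i$ is bounded in $H^1(B_{3/4}^+)$, and the integral of $w_i^2$ over the rescaled set $\G$ in $B_{3/4}'$ is $O(1/(\alpha r))$.

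Use \eqref{Eq:AM} with $S=\G\cup\Sigma_{r/2}(x)$ and $w=\zeta u$, where the cut-off $\zeta$ is $0$ in $\Om_{r/2}(x)$ and $1$ outside $\Om_{3r/4}(x)$. We get
\[
(Q(x)-Cr^\gamma)|\Sigma_{r/2}(x)\setminus\G|\leq Cr^{d-2}m(r)^2\leq C\e_i^2r^n.
\]
Any limit $w$ of the $w_i$ is thus harmonic and vanishes on $B_{1/2}'$. Hence $w\leq Cy_d$ in $B_{1/4}^+$. The even reflections of the $w_i$ are subsolutions up to a vanishing source, so the $L^2$--$L^\infty$ estimate gives $\limsup_i\sup_{B_\rho^+}w_i\leq C\rho$. This proves \eqref{Eq:Decay} once $C\rho<\sqrt\rho$.

Suppose now that $m(r)\leq\e'\sqrt r$ with $r,\e'\leq\e$. Iterating \eqref{Eq:Decay} until the radius drops below $1/(\e\alpha)$ gives $u(x)\leq\e'(\e\alpha)^{-1/2}$. For finite $\alpha$, this contradicts \eqref{Eq:Switch} if $\e'$ is small. For $\alpha=\infty$, it is impossible when $u(x)>0$, and such points are dense in $\overline{\G^c}$ by Lemma \ref{Le:Cpt}.
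\end{proof}

\subsection{Flatness above the scale $1/\alpha$}
For $x\in\partial\G$ we set
\[
u_{x,r}(y)=\frac{u(X(ry))}{\sqrt{Q(x)r}},\qquad\omega(r)=r^\gamma+(\alpha r)^{-\gamma}.
\]

\begin{proposition}\label{Pr:App}
For every optimal pair, $x\in\partial\G$ and $1/\alpha\leq r\leq r_0$, there is a minimiser $W$ in $B_1$ with $0\in F(W)$ and $\|u_{x,r}-W\|_{L^\infty(B_1^+)}\leq C\omega(r)$.
\end{proposition}
\begin{proof}
Let $w=u_{x,r}$, and let $S$ be the rescaled set $\G$. By Lemma \ref{Le:Hol} and \eqref{Eq:Switch}, $w$ is bounded in $\mathscr C^{0,1/2}\cap H^1(B_4^+)$, and $w\leq\tau:=C(\alpha r)^{-1/2}$ on $\overline S$. We may assume that $\omega(r)$ is small, for otherwise any $U_e$ will do.

Let $R\leq4$. Let $w'\geq0$ agree with $w$ on the spherical part of $\partial B_R^+$ and vanish on a set $S'\subset B_R'$. Rescaling \eqref{Eq:AM} and freezing the coefficients of the chart, we find
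\begin{equation}\label{Eq:Frozen}
\int_{B_R^+}|\nabla w|^2+|B_R'\setminus S|\leq(1+Cr)\Big(\int_{B_R^+}|\nabla w'|^2+|B_R'\setminus S'|\Big)+Cr^\gamma .
\end{equation}
The left-hand side is at least $E(\bar w;R)$, where $\bar w=(w-\tau)^+$.

Choose $R\in[3,4]$ with $\int_{B_R^+\setminus B_{R-\tau}}|\nabla w|^2\leq C\tau$, and let $z$ be a minimiser in $B_R$ with the boundary values of $\bar w$. Let $\zeta$ increase linearly from $0$ on $B_{R-\tau}$ to $1$ on $\partial B_R$. Then $\int|\nabla(\zeta\,(w\wedge\tau))|^2\leq C\tau$. Take $w'=z+\zeta\,(w\wedge\tau)$ and $S'=\{z=0\}\cap B_{R-\tau}'$ in \eqref{Eq:Frozen}; if $\tau=0$, take $w'=z$. We obtain
\[
E(\bar w;R)\leq E(z;R)+\sigma,\qquad\sigma=C(r^\gamma+\sqrt\tau).
\]
So Lemma \ref{Le:Stab} applies to $\bar w$ and gives a minimiser $W$ in $B_2$. By (T1) and interpolation between $L^1$ and $\mathscr C^{0,1/2}$, we have $|w-W|\leq C\omega(r)$ in $B_{3/2}^+$, with a smaller $\gamma$.

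Let $\delta=\min(1,\dist(0,F(W)))$. If $W>0$ on $B_\delta'$, then $c\sqrt\delta\leq W(0)\leq C\omega(r)$. Otherwise $W=0$ on $B'_\delta$, so that $W\leq Cy_d/\sqrt\delta$ in $B_{\delta/2}^+$. Lemma \ref{Le:ND} then gives $c\sqrt s\leq Cs/\sqrt\delta+C\omega(r)$ for $s\leq\delta/2$, and we take for $s$ a small multiple of $\delta$. In both cases $\delta\leq C\omega(r)^2$. It remains to translate $W$ by a vector of length $\delta$.
\end{proof}

Let $\e(x,r)=\min_e\|u_{x,r}-U_e\|_{L^\infty(B_1^+)}$, and let $e(x,r)\in T_x\partial\Om$ achieve the minimum. If $\e(x,r)<\e_0$ and $\omega(r)$ is small, Proposition \ref{Pr:App} and (T2) give
\begin{equation}\label{Eq:Step}
\e(x,\rho r)\leq C_1\rho^\gamma+C_1\rho^{-1/2}\omega(r)\qquad(0<\rho\leq1).
\end{equation}
Fix $\rho_0\in(0,1)$ with $C_1\rho_0^\gamma<\e_0/2$. Then fix $K$ and $r_1$ such that, for $K/\alpha\leq r\leq r_1$, $\omega(r)$ is small enough for \eqref{Eq:Step} and $C_1\rho_0^{-1/2}\omega(r)<\e_0/2$. We say that $x\in\partial\G$ is \emph{flat at scale $r$} if $\e(x,r')<\e_0$ for some $r'$ with $\max(r,K/\alpha)\leq r'\leq r_1$.

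\begin{proposition}\label{Pr:Flat}
Let $x$ be flat at scale $r$, let $1/\alpha\leq s\leq t\leq r$, and set $\lambda=(t/r)^\kappa+(\alpha s)^{-\kappa}$. Then
\begin{equation}\label{Eq:Flat}
|e(x,s)-e(x,t)|+\|u_{x,s}-U_{e(x,t)}\|_{L^\infty(B_1^+)}\leq C\lambda .
\end{equation}
Moreover, if $x'\in\partial\Om$ and $|x'-x|=s/4$, then
\begin{equation}\label{Eq:Cone}
x'\in\overline\G\ \Rightarrow\ (x'-x)\cdot e(x,t)\leq C\lambda s,\qquad x'\in\overline{\G^c}\ \Rightarrow\ (x'-x)\cdot e(x,t)\geq-C\lambda s.
\end{equation}
\end{proposition}
\begin{proof}
We may assume that $r'=r$. By \eqref{Eq:Step} and induction, $\e(x,\rho_0^ir)<\e_0$ as long as $\rho_0^ir\geq K/\alpha$. Let $\mu=s/r+1/(\alpha s)$. We claim that $\e(x,s)\leq C\mu^\kappa$. As $\e(x,s)\leq C$, we may assume that $\mu$ is small. Choose $\bar r=\rho_0^ir$ with $\rho_0\mu^{-\gamma/2}s<\bar r\leq\mu^{-\gamma/2}s$. Then $\bar r\geq Ks\geq K/\alpha$ and $\omega(\bar r)\leq2\mu^{\gamma/2}$. Applying \eqref{Eq:Step} at $\bar r$ with $\rho=s/\bar r$ gives $\e(x,s)\leq C\mu^{\gamma^2/2}+C\mu^{\gamma/4}$, as claimed.

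For $s\leq s'\leq2s$, homogeneity of $U_e$ gives $|e(x,s)-e(x,s')|\leq C(\e(x,s)+\e(x,s'))$. Summing the two geometric series over the dyadic scales between $s$ and $t$ bounds the first term of \eqref{Eq:Flat}. The second term is bounded using $|U_e-U_{e'}|\leq C|e-e'|^{1/2}$, after halving $\kappa$.

Write $x'=X(sy)$ and $e=e(x,t)$, so that $(x'-x)\cdot e=s\,y\cdot e$. If $x'\in\overline\G$, then $U_e(y)\leq C\lambda+C(\alpha s)^{-1/2}$, so $y\cdot e\leq C\lambda^2$. Suppose that $x'\in\overline{\G^c}$ and $y\cdot e=-\delta<0$. Lemma \ref{Le:ND} at radius $\eta\delta s$ gives $c\sqrt{\eta\delta}\leq C\eta\sqrt\delta+C\lambda$. For a small fixed $\eta$, this yields $\delta\leq C\lambda^2$.
\end{proof}

\subsection{Covering the interface}
\begin{lemma}\label{Le:Cov}
Let $q>n-3$. There is $\delta>0$ with the following property. For every optimal pair, $x\in\partial\G$ and $1/(\delta\alpha)\leq r\leq\delta$, the points of $\partial\G\cap B_r(x)$ that are not flat at scale $\delta r$ are covered by finitely many balls centred on $\partial\G$, with radii $r_l\in[\delta r,r/2]$ and $\sum_lr_l^q\leq r^q/2$. If $n\leq2$, there are no such points.
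\end{lemma}
\begin{proof}
Otherwise we find counterexamples $(\alpha_i,\G_i,x_i,r_i)$ with $\delta_i\to0$. Then $r_i\to0$ and $\alpha_ir_i\to\infty$. By Lemma \ref{Le:Hol}, a subsequence of $u_{x_i,r_i}$ converges locally uniformly to some $W$. By (T1) and Proposition \ref{Pr:App} at the radii $Rr_i$, $W$ is a minimiser in every $B_R$.

Suppose that $x_i'=X(r_iy_i)\in\partial\G_i$ and $y_i\to y\notin\Sing(W)$. Then $W(y)=0$, and $\sup_{B_s^+(y)}W\geq c\sqrt s$ for all $s$ by Lemma \ref{Le:ND}. So $W$ cannot vanish on a neighbourhood of $y$ in $\R^n$, and $y\in F(W)$. By (T3), there is $\eta>0$ such that $\e(x_i',\eta r_i)<\e_0$ for large $i$. Here we use that $Q(x_i')/Q(x_i)\to1$ and that the rescaled changes of chart tend to isometries. Hence $x_i'$ is flat at scale $\delta_ir_i$ for large $i$.

By (T3), cover $\Sing(W)\cap\overline{B_1'}$ by finitely many open balls with radii $\rho_l\leq1/8$ and $\sum(4\rho_l)^q\leq1/2$; no ball is needed if $n\leq2$. For large $i$, the images of these balls contain all the non-flat points. Recentring them on $\partial\G_i$, with radii $4\rho_lr_i$, gives a contradiction.
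\end{proof}

\begin{lemma}\label{Le:Mink}
For every optimal pair, every $x$ and $1/\alpha\leq s\leq r$, the set $\partial\G\cap B_r(x)$ can be covered by $C(r/s)^{n-1}$ balls of radius $s$.
\end{lemma}
\begin{proof}
Take $\delta$ from Lemma \ref{Le:Cov} with $q=n-1$. It suffices to treat $x\in\partial\G$ and $r\leq\delta$. Fix $s$, let $N(x,r)$ be the covering number, and let $\Theta<\infty$ be the supremum of $N(x,r)(s/r)^{n-1}$ over $x\in\partial\G$ and $s\leq r\leq\delta$. If $r\leq s/\delta$, then $N(x,r)\leq C$.

If $r>s/\delta$, consider the points of $\partial\G\cap B_r(x)$ that are flat at scale $\delta r$, and let $t=c\delta r$ with $c$ small. Split these points into a bounded number of pieces of diameter at most $t/4$, on each of which $e(\cdot,t)$ stays within $1/8$ of one of its values $e_*$. By \eqref{Eq:Cone}, two points $x',x''$ of one piece with $|x'-x''|\geq Cs$ satisfy $|(x'-x'')\cdot e_*|\leq|x'-x''|/2$. A $Cs$-separated subset of a piece thus projects in a bi-Lipschitz way into an $(n-1)$-plane, and has at most $C(r/s)^{n-1}$ elements.

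By Lemma \ref{Le:Cov}, the other points require at most $\Theta\sum(r_l/s)^{n-1}\leq\frac\Theta2(r/s)^{n-1}$ balls. Hence $\Theta\leq C+\Theta/2$.
\end{proof}

\section{Proofs of Theorems \ref{Th1} and \ref{Th2}}
\subsection{Proof of Theorem \ref{Th1}}
Given a solution $\G$, we apply section \ref{Se:Unif} to the constant sequence $(\infty,\G)$, and we set $\Lambda_\G=\Lambda_\infty$. Item (i) follows from Lemmas \ref{Le:Cpt}, \ref{Le:Hol} and \ref{Le:Mink}. The perimeter is positive because the closed set $\partial\G$ disconnects $\partial\Om$.

Let $\Reg(\G)$ be the set of points that are flat at some scale. As $\e(\cdot,r)$ is continuous, this set is open in $\partial\G$ and the scale can be taken locally constant. Lemma \ref{Le:Cov} shows that its complement $\Sing(\G)$ is empty if $n\leq2$. Iterating that lemma shows that it is $\mathcal H^q$-null for all $q>n-3$ otherwise.

For $x\in\Reg(\G)$, \eqref{Eq:Flat} shows that $e(x)=\lim_{s\to0}e(x,s)$ exists, with $|e(x)-e(x,s)|\leq Cs^\kappa$ locally uniformly. By \eqref{Eq:Cone} with $t=s$, a nearby point $x'$ lies outside $\overline\G$ if $(x'-x)\cdot e(x)>C|x'-x|^{1+\kappa}$, and outside $\overline{\G^c}$ if $(x'-x)\cdot e(x)<-C|x'-x|^{1+\kappa}$. Comparing these conditions at two regular points shows that $e$ is $\kappa$-H\"older. Thus $\G$ is locally the subgraph of a $\mathscr C^{1,\kappa}$ function, which is (ii).

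Finally, $u_{x,t}(e_d)\to U_{e(x)}(e_d)=\sqrt{2/\pi}$. Hence $(up)(x-t\nu)/t\to2\Psi(x)Q(x)/\pi=2\Lambda_\G/\pi$. \qed

\subsection{Proof of Theorem \ref{Th2}}
Compactness and the H\"older bound are given by Lemmas \ref{Le:Cpt} and \ref{Le:Hol}. In particular $u_k\to u_\infty:=u_\infty^{\G_\infty}$ uniformly.

Let $x_k\in\partial\G_k$ tend to $x$. Then $u_\infty(x)=0$, so $x\in\overline{\G_\infty}$ by Hopf's lemma. By Lemma \ref{Le:ND}, $u_\infty$ is not Lipschitz at $x$, so $x\in\overline{\G_\infty^c}$. Conversely, let $x\in\partial\G_\infty$. For large $k$, the connected set $\Sigma_r(x)$ meets both $\overline{\G_k}$ and $\overline{\G_k^c}$, hence it meets $\partial\G_k$. This proves (i).

Fix $\bar x\in\Reg(\G_\infty)$. We call \emph{approaching} any sequence $x_k\in\partial\G_k$ that tends to $\bar x$, possibly along a subsequence. We choose frames at $x_k$ that converge to a frame at $\bar x$ in which $e(\bar x)=e_n$. By uniform convergence, there is $r$, depending only on $\bar x$, such that $x_k$ is flat at scale $r$ for large $k$. For the same reason,
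\begin{equation}\label{Eq:Dir}
\lim_{t\to0}\limsup_{k\to\infty}|e(x_k,t)-e(\bar x)|=0.
\end{equation}
By \eqref{Eq:Flat}, if $s_k\to0$ and $\alpha_ks_k\geq R\geq1$, then
\begin{equation}\label{Eq:Meso}
\limsup_{k\to\infty}\|(u_k)_{x_k,s_k}-U_{e_n}\|_{L^\infty(B_1^+)}\leq CR^{-\kappa},
\end{equation}
where $C$ does not depend on the approaching sequence. Let $S_k=\{y\in\R^n:X(y/\alpha_k)\in\G_k\}$, the chart being centred at $x_k$.

\paragraph{The scale $1/\alpha$}
\begin{lemma}\label{Le:Slide}
Every limit of points of $\overline{S_k}$ lies in $\{y_n\leq0\}$, and every limit of points of $\overline{S_k^c}$ lies in $\{y_n\geq0\}$.
\end{lemma}
\begin{proof}
Along a subsequence, $(u_k)_{x_k,1/\alpha_k}\to w$ locally uniformly, $\one_{S_k}\overset*\rightharpoonup\theta$, and $\partial S_k\to Z$ in the sense of Kuratowski. The function $w$ is harmonic in $\R^d_+$, has a finite $\mathscr C^{0,1/2}$ seminorm, and satisfies $\partial_\nu w+\theta w=0$. The function $\theta$ is locally constant outside $Z$, and $0\in Z$. By \eqref{Eq:Switch}, $w\leq1$ at limits of points of $\overline{S_k}$, and $w\geq1$ at limits of points of $\overline{S_k^c}$. In particular $w(0)=1$. It suffices to show that $w-1$ has the strict sign of $y_n$ on $\R^n\setminus\{y_n=0\}$.

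Each $z\in Z$ comes from an approaching sequence. So \eqref{Eq:Meso} gives, uniformly in $z\in Z$,
\begin{equation}\label{Eq:Infty}
|w(z+y)-U_{e_n}(y)|\leq C(1+|y|)^{1/2-\kappa}.
\end{equation}
Likewise, by \eqref{Eq:Cone} and \eqref{Eq:Dir}, $y_n\leq C(1+|y|)^{1-\kappa}$ for a.e. $y$ with $\theta(z+y)>0$, and $y_n\geq-C(1+|y|)^{1-\kappa}$ for a.e. $y$ with $\theta(z+y)<1$.

Fix $e\in\mathbb S^{n-1}$ with $e\cdot e_n>0$. For $t>0$, let $h_t=w(\cdot+te)-w$, and let $\mathsf P(t)$ be the property that $\theta(\cdot+te)\leq\theta$ a.e.

\emph{Step 1: if $\mathsf P(t)$ fails, then $t\leq C(e)$ and $h_t(y)\leq0$ for some $y\in\R^n$ with $\dist(y,Z)\leq t$.} Take a generic $y$ with $\theta(y+te)>\theta(y)$. Then $\theta(y+te)>0$ and $\theta(y)<1$, so $w(y+te)\leq1\leq w(y)$. The segment $[y,y+te]$ contains a point $z\in Z$. The two inequalities after \eqref{Eq:Infty} give $t\,e\cdot e_n\leq C(1+t)^{1-\kappa}$.

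\emph{Step 2: if $\mathsf P(t)$ holds, then for each $L$ the function $h_t$ has a positive lower bound on $\{y\in\R^n:\dist(y,Z)\leq L\}$.} We have
\[
\partial_\nu h_t+\theta h_t=(\theta-\theta(\cdot+te))\,w(\cdot+te)\geq0,
\]
so $h_t^-$ is a subsolution, and it is bounded by $C\sqrt t$. Lemma \ref{Le:BH}(i) in $B_R^+$ gives $h_t^-\leq C\sqrt t\,w/w(Re_d/2)$ in $B_{R/8}^+$. Letting $R\to\infty$ and using \eqref{Eq:Infty}, we get $h_t\geq0$. Hence also $\partial_\nu h_t+h_t\geq0$.

By \eqref{Eq:Infty}, there is $N$, independent of $z\in Z$, such that
\[
\sum_{i=0}^{N-1}h_t(z+e_d+ite)=w(z+e_d+Nte)-w(z+e_d)\geq1.
\]
By Harnack's inequality, $h_t\geq c$ on $B_{1/2}(z+e_d)$, uniformly in $z$. Let $\chi$ be the harmonic function in $B_{L+2}^+\setminus\overline{B_{1/2}(e_d)}$ that equals $1$ on the small sphere and $0$ on the large one, with $\partial_\nu\chi+\chi=0$ on $B_{L+2}'$. Then $h_t(z+\cdot)\geq c\chi$, and $\chi>0$ on $\overline{B_L'}$ by Hopf's lemma.

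\emph{Step 3: sliding.} Let $T$ be the infimum of the $t_0>0$ such that $\mathsf P(t)$ holds for all $t\geq t_0$. It is finite by Step 1. Suppose that $T>0$. Then $\mathsf P(T)$ holds, by continuity of translations in $L^1_{\rm loc}$. By Step 2 and the bound $|h_t-h_T|\leq C|t-T|^{1/2}$, we have $h_t>0$ on $\{y\in\R^n:\dist(y,Z)\leq T\}$ for all $t<T$ close to $T$. By Step 1, $\mathsf P(t)$ holds for these $t$, a contradiction.

So $T=0$, and Step 2 gives $w(te)>w(0)=1>w(-te)$ for all $t>0$.
\end{proof}

\paragraph{Below the scale $1/\alpha$}
\begin{lemma}\label{Le:Micro}
For every $\eta>0$ there is $\rho_1>0$ with the following property. For every approaching sequence and all large $k$, there is $\tilde e_k\in\mathbb S^{n-1}$ with $|\tilde e_k-e_n|\leq\eta$ such that, for $0<|y|\leq\rho_1$,
\[
y\in\overline{S_k}\ \Rightarrow\ y\cdot\tilde e_k\leq\varpi(|y|)|y|,\qquad y\in\overline{S_k^c}\ \Rightarrow\ y\cdot\tilde e_k\geq-\varpi(|y|)|y|,
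\]
where $\varpi(\rho)=(\eta^{-1}+c\log(\rho_1/\rho))^{-1}$.
\end{lemma}
\begin{proof}
We drop the index $k$. Let $\phi(y)=(\alpha up/\Lambda-1)(X(y/\alpha))$ and $\varsigma=1-2\one_S$. By \eqref{Eq:Switch}, $\phi\leq0$ on $\overline S$, $\phi\geq0$ on $\overline{S^c}$, and $\phi(0)=0$.

In the variable $y$, the functions $\sqrt\alpha\,u$ and $\sqrt\alpha\,p$ are bounded in $B_4^+$, and so are their sources and their conormal derivatives. They are therefore bounded in $W^{1,q}(B_2^+)$ for all $q<\infty$. Hence $\nabla\phi$ and $\dv(A\nabla\phi)$ are bounded in $L^{2d}(B_2^+)$. On $B_2'$,
\[
A\nabla\phi\cdot\nu=-2\one_S(1+\phi)(1+O(|y|))=\varsigma-1+O(|y|^{1/2}).
\]
Let $\mathcal N$ be twice the fundamental solution of $-\Delta$. We multiply $\phi$ by a cut-off equal to $1$ on $B_1$ and use Green's formula. For $y\in B_1'$,
\[
\phi(y)=\int_{B_2^+}\big(\mathcal N(y-z)g(z)+\nabla\mathcal N(y-z)\cdot F(z)\big)dz+\int_{B_2'}\mathcal N(y-z)h(z)\,dz.
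\]
Here $\|g\|_{L^{2d}}\leq C$, $|F(z)|\leq C|z||\nabla\phi(z)|$ and $h=\varsigma-1+O(|z|^{1/2})$.

Subtract the same formula at $0$, and let $|y|=\rho\leq1/2$. By H\"older's inequality, the volume terms contribute $O(\rho)$. By scaling, so does the part $|z|<2\rho$ of the boundary term. For $|z|\geq2\rho$,
\[
\mathcal N(y-z)-\mathcal N(z)=c_d\,y\cdot z\,|z|^{-d}+O(\rho^2|z|^{-d}),\qquad c_d>0.
\]
The leading kernel is odd, so it annihilates the constant $-1$. It is integrable against $|z|^{1/2}$. Therefore
\begin{equation}\label{Eq:Lin}
|\phi(y)-\Upsilon(\rho)\cdot y|\leq C\rho,\qquad\Upsilon(\rho)=c_d\int_{B_1'\setminus B_\rho'}\varsigma(z)\frac z{|z|^d}\,dz.
\end{equation}
In particular, $\varsigma(\rho\vartheta)$ is the sign of $\Upsilon(\rho)\cdot\vartheta$ whenever $|\Upsilon(\rho)\cdot\vartheta|>C$. So there is $c_d'>0$ such that, for a.e. $\rho$,
\[
-\rho\,\Upsilon'(\rho)=c_d\int_{\mathbb S^{n-1}}\varsigma(\rho\vartheta)\,\vartheta\,d\vartheta=c_d'\frac{\Upsilon}{|\Upsilon|}+O\Big(\frac1{|\Upsilon|}\Big).
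\]
Suppose that $|\Upsilon(\rho_1)|\geq L$ with $L$ large. Then $|\Upsilon(\rho)|\geq L+\frac12c_d'\log(\rho_1/\rho)$ for $\rho\leq\rho_1$. The derivative of $\Upsilon/|\Upsilon|$ with respect to $\log\rho$ is $O(|\Upsilon|^{-2})$, which is integrable. So $\Upsilon/|\Upsilon|$ has a limit $\tilde e$ as $\rho\to0$, and
\[
\Big|\frac{\Upsilon(\rho)}{|\Upsilon(\rho)|}-\tilde e\Big|+\frac1{|\Upsilon(\rho)|}\leq\frac C{L+\log(\rho_1/\rho)}.
\]
By Lemma \ref{Le:Slide}, $\Upsilon(\rho_1)\to c_d'\log(1/\rho_1)e_n$ as $k\to\infty$. Choose $L$ large in terms of $\eta$, and then $\rho_1$ with $c_d'\log(1/\rho_1)=2L$. The lemma follows from \eqref{Eq:Lin} and the sign of $\phi$.
\end{proof}

\paragraph{Conclusion} Let $\eta>0$ be small. There is $t_0>0$ such that, along every approaching sequence and for large $k$, all $x'\in\partial\Om$ with $\ell:=|x'-x_k|\leq t_0$ satisfy
\begin{equation}\label{Eq:AllScales}
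x'\in\overline{\G_k}\ \Rightarrow\ (x'-x_k)\cdot e(\bar x)\leq3\eta\ell,\qquad x'\in\overline{\G_k^c}\ \Rightarrow\ (x'-x_k)\cdot e(\bar x)\geq-3\eta\ell .
\end{equation}
For $\ell\geq R/\alpha_k$ with $R=R(\eta)$ large, this follows from \eqref{Eq:Cone} and \eqref{Eq:Dir}. For $\ell\leq\rho_1/\alpha_k$ it is Lemma \ref{Le:Micro}. In between it is Lemma \ref{Le:Slide}.

The approaching sequence is arbitrary. Hence \eqref{Eq:AllScales} and the conclusion of Lemma \ref{Le:Micro} hold, for all large $k$, at every point of $\partial\G_k$ in a fixed neighbourhood of $\bar x$. By (i), $\partial\G_k$ has points that tend to $\bar x$. It follows that, in a fixed small box around $\bar x$, each segment parallel to $e_n$ meets $\partial\G_k$ exactly once, and $\G_k$ is the subgraph of a $C\eta$-Lipschitz function $\psi_k$. By Lemma \ref{Le:Micro}, $\psi_k$ is differentiable with a remainder that is uniform in the point. So it is of class $\mathscr C^1$.

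Lemma \ref{Le:Micro} also shows that the normal to $\partial\G_k$ at $x_k$ tends to $e(\bar x)$ along every approaching sequence. As this holds at every $\bar x\in\Reg(\G_\infty)$, we get $\psi_k\to\psi_\infty$ in $\mathscr C^1$ on a smaller box. This proves (ii).

If $d\leq3$, finitely many boxes cover $\partial\G_\infty$. The compact hypersurfaces $\partial\G_k$ then converge to $\partial\G_\infty$ in $\mathscr C^1$, and $\G_k$ is diffeomorphic to $\G_\infty$ for large $k$. The last assertion of the theorem follows by contradiction from Lemma \ref{Le:Cpt}. \qed

\section{Proof of Theorem \ref{Th3}}
Let $I(\alpha,\G)=\int_\G u_\alpha^\G p_\alpha^\G$. By Lemma \ref{Le:Ord},
\begin{equation}\label{Eq:Der}
\frac d{d\alpha}\mathcal J_\alpha(\G)=-I(\alpha,\G).
\end{equation}
We first express the boundary values of the state in terms of its interior values.

\begin{lemma}\label{Le:Flux}
Let $|\G|=V_0$, $\alpha<\infty$ and $u=u_\alpha^\G$. If $\Sigma_s(x)\subset\G$ and $16t\leq s\leq r_0$, then
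\[
\Big|\log\frac{\alpha u(x)\,(t+1/\alpha)}{u(x-t\nu(x))}\Big|\leq C\big((t/s)^\gamma+s^{1/2}\big)+o(1),
\]
where $o(1)\to0$ as $t\to0$ and $\alpha\to\infty$, uniformly in $x$ and $\G$.
\end{lemma}
\begin{proof}
With $v$ and $b$ as in \eqref{Eq:Hopf}, we have $u_\alpha^{\partial\Om}=v+h_\alpha/\alpha$, where $h_\alpha$ is harmonic and $\alpha^{-1}\partial_\nu h_\alpha+h_\alpha=b$. The map $b\mapsto h_\alpha$ is a contraction for the uniform norm. If $b\in\mathscr C^2(\partial\Om)$ has harmonic extension $H$, then $|h_\alpha-H|\leq\|\partial_\nu H\|_\infty/\alpha$. By density, $h_\alpha\to H$ uniformly for every continuous $b$. Thus
\[
u_\alpha^{\partial\Om}(x-t\nu)=b(x)(t+1/\alpha)(1+o(1)),
\]
also for $t=0$. Now apply Lemma \ref{Le:Psi}(ii) to $u/u_\alpha^{\partial\Om}$.
\end{proof}

\begin{proposition}\label{Pr:Log}
\begin{itemize}
\item[(i)] If $\G_k\to\G_\infty$ as in Theorem \ref{Th2}, then $\dfrac{\alpha_k^2}{\log\alpha_k}I(\alpha_k,\G_k)\to\dfrac1\pi\Lambda_{\G_\infty}\Per(\G_\infty)$.
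\item[(ii)] If $\G$ solves $(\mathbf P_\infty)$, then $\displaystyle\liminf_{\alpha\to\infty}\frac{\alpha^2}{\log\alpha}I(\alpha,\G)\geq\frac1\pi\Lambda_\G\Per(\G)$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Let $\ell_k=\dist(\cdot,\partial\G_k)$ and $\mu_k=\frac{\alpha_k^2}{\log\alpha_k}u_kp_k\one_{\G_k}\mathcal H^n$. We claim that
\begin{equation}\label{Eq:Up}
\alpha_k^2u_kp_k\leq\frac C{\ell_k+1/\alpha_k}\qquad\text{on }\overline{\G_k}.
\end{equation}
If $\ell_k(x)\leq1/\alpha_k$, this is \eqref{Eq:Switch}. Otherwise, apply Lemma \ref{Le:Flux} with $s=16t=\min(\ell_k(x)/2,r_0)$, and note that $u_k(x-t\nu)\leq C\sqrt{t+1/\alpha_k}$ by Lemma \ref{Le:Hol}.

By Lemma \ref{Le:Mink}, $|\{\ell_k\leq s\}\cap\partial\Om\cap B_r(x)|\leq Csr^{n-1}$ for $1/\alpha_k\leq s\leq r$. Summing over dyadic values of $s$ in \eqref{Eq:Up} gives $\mu_k(B_r(x))\leq Cr^{n-1}$ for $r\geq1/\alpha_k$. Let $\mu$ be a weak limit of the $\mu_k$. By \eqref{Eq:Up} and Theorem \ref{Th2}(i), $\mu$ is supported in $\partial\G_\infty$, and $\mu\leq C\mathcal H^{n-1}$ there. In particular $\mu(\Sing(\G_\infty))=0$.

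Let $\bar x\in\Reg(\G_\infty)$. We claim that
\begin{equation}\label{Eq:Sharp}
x_k\in\overline{\G_k},\quad x_k\to\bar x,\quad\alpha_k\ell_k(x_k)\to\infty\qquad\Longrightarrow\qquad(\alpha_k^2\,\ell_k\,u_kp_k)(x_k)\to\frac{\Lambda_{\G_\infty}}\pi .
\end{equation}
Write $\ell=\ell_k(x_k)$, and let $z_k$ be a point of $\partial\G_k$ closest to $x_k$. By \eqref{Eq:Meso}, $(u_k)_{z_k,\ell}\to U_{e_n}$ locally uniformly. Let $y$ be a limit of the rescaled points $x_k$. Then $|y|=1$, and $U_{e_n}$ vanishes on the unit ball of $\R^n$ centred at $y$. So $y=-e_n$. Lemma \ref{Le:Flux} with $s=\ell/2$ and $t=\eta\ell$ gives
\[
\alpha_k\sqrt\ell\,u_k(x_k)=\big(1+O(\eta^\gamma)+o(1)\big)\sqrt{Q_\infty(\bar x)}\ \frac{U_{e_n}(-e_n+\eta e_d)}\eta .
\]
The last quotient tends to $1/\sqrt\pi$ as $\eta\to0$. Squaring and multiplying by $\Psi_k(x_k)$ proves \eqref{Eq:Sharp}.

Now fix $\eta>0$. By \eqref{Eq:Sharp} and Theorem \ref{Th2}(ii), there are a number $L$ and a small box around $\bar x$ in which the following holds for large $k$. The function $\psi_k$ is $\eta$-Lipschitz and, with $y=(y'',y_n)$,
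\[
\alpha_k^2u_kp_k=\frac{(1+O(\eta))\Lambda_{\G_\infty}}{\pi(\psi_k(y'')-y_n)}\qquad\text{where }\psi_k(y'')-y_n\geq L/\alpha_k .
\]
By \eqref{Eq:Up}, the $\mu_k$-mass of the remaining strip tends to $0$. Integrating in $y_n$ shows that, in this box, $\mu$ has density $(1+O(\eta))\Lambda_{\G_\infty}/\pi$ with respect to $\mathcal H^{n-1}$ on $\partial\G_\infty$. As $\bar x$ and $\eta$ are arbitrary, this density equals $\Lambda_{\G_\infty}/\pi$. Taking total masses gives (i).

(ii) We have $u_\alpha^\G\geq u_\infty^\G$, and $p_\alpha^\G/u_\alpha^\G\to p_\infty^\G/u_\infty^\G$ uniformly. Apply Lemma \ref{Le:Flux} to $u_\alpha^\G$ and bound its interior value from below by that of $u_\infty^\G$. Estimate \eqref{Eq:Meso} holds for the constant sequence $(\infty,\G)$, with the same proof. The argument for \eqref{Eq:Sharp} therefore gives the same statement with ``$\liminf\geq$'' in place of the limit. We conclude by integrating as above near compact subsets of $\Reg(\G)$.
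\end{proof}

\paragraph{Proof of (i)} By \eqref{Eq:Der}, $\alpha\mapsto M_\alpha$ is Lipschitz on $[1,\infty)$. At a point of differentiability, its derivative is $-I(\alpha,\G_\alpha)$ for any solution $\G_\alpha$ of \eqref{P}. Choose one such solution for each $\alpha$, and set
\[
\mathfrak m=\pi\limsup_{\alpha\to\infty}\frac{\alpha^2}{\log\alpha}I(\alpha,\G_\alpha).
\]
By Lemma \ref{Le:Cpt} and Proposition \ref{Pr:Log}(i), $\mathfrak m=\Lambda_{\G_*}\Per(\G_*)\in(0,\infty)$ for some solution $\G_*$ of $(\mathbf P_\infty)$. Since $M_\alpha\to M_\infty$ and $\int_\alpha^\infty a^{-2}\log a\,da\sim\alpha^{-1}\log\alpha$, we obtain
\[
M_\alpha-M_\infty\leq\Big(\frac{\mathfrak m}\pi+o(1)\Big)\frac{\log\alpha}\alpha .
\]
Conversely, for any solution $\G$ of $(\mathbf P_\infty)$, Proposition \ref{Pr:Log}(ii) gives
\[
M_\alpha-M_\infty\geq\mathcal J_\alpha(\G)-\mathcal J_\infty(\G)=\int_\alpha^\infty I(a,\G)\,da\geq\Big(\frac{\Lambda_\G\Per(\G)}\pi-o(1)\Big)\frac{\log\alpha}\alpha .
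\]
Hence $\mathfrak m$ is the maximum of $\Lambda_\G\Per(\G)$, and the choice $\G=\G_*$ gives the expansion.

\paragraph{Proof of (ii)} Fix $\eta>0$ and let $\alpha_k'=(1+\eta)\alpha_k$. We apply Lemma \ref{Le:Ord} to $\alpha_k\one_{\G_k}$ and $\alpha_k'\one_{\G_k}$. Here $u'\leq u_k$ and $|\delta F|\leq C\eta\alpha_kI(\alpha_k,\G_k)\to0$. Therefore
\[
M_{\alpha_k}-M_{\alpha_k'}\leq\mathcal J_{\alpha_k}(\G_k)-\mathcal J_{\alpha_k'}(\G_k)\leq(1+o(1))\,\eta\,\alpha_kI(\alpha_k,\G_k).
\]
Multiply by $\pi\alpha_k/\log\alpha_k$ and let $k\to\infty$. By (i) and Proposition \ref{Pr:Log}(i),
\[
\frac\eta{1+\eta}\,\mathfrak m\leq\eta\,\Lambda_{\G_\infty}\Per(\G_\infty).
\]
Dividing by $\eta$ and letting $\eta\to0$ proves (ii).

\paragraph{Proof of (iii)} As a function of the constraint $V_0$, $M_\infty$ is non-increasing, hence differentiable almost everywhere. Let $\G$ be a solution, with $\int_\G\dv_\tau\xi=1$. Then $|\Phi_t(\G)|=V_0+t+o(t)$, and Lemma \ref{Le:Flow} gives
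\[
M_\infty(|\Phi_t(\G)|)\geq M_\infty(V_0)-\Lambda_\G t+o(t)
\]
for $t$ of either sign. At a point of differentiability, this forces $\Lambda_\G=-dM_\infty/dV_0$. The claim now follows from (ii). \qed

\appendix
\begin{center}\fbox{\textsf{\Large Appendix}}\end{center}
\section{Proof of the results stated in section \ref{Se:Prelim}}\label{Ap}
\begin{proof}[Proof of Lemma \ref{Le:BH}]
Let $z=e_d/2$, and let $a$ be the bilinear form of the problem. We start with a Carleson estimate. By Harnack chains, a positive solution $G$ satisfies $G\leq Cy_d^{-N}G(z)$ away from the spherical boundary. So $(G/G(z))^\eta$ has a locally bounded integral for some small $\eta>0$. As $\beta\geq0$, the even reflection of $G$ is a subsolution of a uniformly elliptic equation. The $L^\eta$--$L^\infty$ estimate gives $G\leq CG(z)$ in $B_{3/4}^+$. If $G$ is only a solution in $\{1/8<|y|<1\}$, the same bound holds in $\{1/4\leq|y|\leq3/4\}$.

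(i) Let $g\geq0$ be bounded and supported in $B_{1/8}^+$. Let $G$ and $T$ solve the problem with sources $g$ and $\one_{B_{1/8}(z)}$ respectively, and with zero values on the spherical boundary. Let $\zeta$ be a cut-off equal to $1$ on $B_{1/3}$ and supported in $B_{2/3}$. By the Carleson estimate and Caccioppoli's inequality,
\[
\int gw=a(G,\zeta w)=a(w,\zeta G)+\int A(w\nabla G-G\nabla w)\cdot\nabla\zeta\leq CG(z)\sup w.
\]
Comparison with the case $\beta=0$ gives $T\leq C$. So $T\leq Cu/u(z)$ on $B_{1/8}(z)$ by Harnack's inequality, and everywhere by the maximum principle. Hence
\[
cG(z)\leq\int_{B_{1/8}(z)}G=\int gT\leq\frac C{u(z)}\int gu.
\]
As $g$ is arbitrary, (i) follows.

(ii) By (i) in $B_{3/4}^+$ and the Carleson estimate, $w/u$ is comparable to $w(z)/u(z)$ in $B_{1/16}^+$. This is a scale-invariant Harnack inequality for ratios. Applying it to $w-(\inf w/u)u$ and $(\sup w/u)u-w$ on decreasing half-balls gives the decay of the oscillation.
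\end{proof}

\begin{proof}[Proof of Lemma \ref{Le:Psi}]
Let $v_g$ be the solution of the Dirichlet problem with source $g$, so that $\|v_g\|_{\mathscr C^1(\overline\Om)}\leq C\|g\|_{L^{2d}}$. The function $G_\beta g-v_g$ is harmonic with Robin datum $-\partial_\nu v_g$, while $u_\beta-v$ is harmonic with Robin datum $b\geq c$. By \eqref{Eq:Hopf} and the maximum principle,
\begin{equation}\label{Eq:Green}
|G_\beta g|\leq C\|g\|_{L^{2d}}\,u_\beta .
\end{equation}
Let $g_0(x)=\min_{[v(x),C_0]}j'>0$. Exchanging the roles of $f$ and $g_0$ gives
\begin{equation}\label{Eq:Green2}
u_\beta\leq CG_\beta g_0\leq Cp_\beta.
\end{equation}
Hence $c\leq\Psi\leq C$.

By \eqref{Eq:Green}, removing the part of the source that lies in $\Om_s(x)$ multiplies each of $u_\beta$, $p_\beta$ and $u_{\beta'}$ by a factor $1+O(s^{1/2})$. Lemma \ref{Le:BH}(ii) applies to the resulting functions in $\Om_s(x)$. This proves (ii), and the same bound for $\log\Psi$. The choice $s=\sqrt t$ gives (i).
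\end{proof}

\begin{proof}[Proof of Lemma \ref{Le:Ord}]
For bounded $g$, the weak formulations give
\begin{equation}\label{Eq:Res}
\int_\Om g(u'-u)=\int_{\partial\Om}(\beta-\beta')u'\,G_\beta g .
\end{equation}
The choice $g=f$ gives the formula for $\delta F$. The choice $g=\int_0^1j'(u+s(u'-u))ds\geq g_0$ and \eqref{Eq:Green2} give $|\delta F|\leq C|\delta J|$. As $u'-u$ has a sign, the choice $g=1$ and \eqref{Eq:Green} give $\|u'-u\|_{L^1}\leq C|\delta F|$.

For $g\geq0$, testing the equation of $G_{\beta'}g-G_\beta g$ with itself gives
\[
\|G_{\beta'}g-G_\beta g\|_{\beta\wedge\beta'}^2\leq\int_{\partial\Om}|\beta-\beta'|\,G_\beta g\,G_{\beta'}g\leq C\|g\|_\infty^2|\delta F|.
\]
We use this with $g=f$ and $g=j'(u)$, together with $\|p'-G_{\beta'}j'(u)\|_{\beta'}\leq C\|u'-u\|_{L^2}$. This proves the energy estimate.

By Nash's inequality,
\[
\|u'-u\|_{L^2}^2\leq C\|u'-u\|_{H^1}^{\frac{2d}{d+2}}\|u'-u\|_{L^1}^{\frac4{d+2}}\leq C|\delta F|^{1+\frac2{d+2}}.
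\]
Taylor's formula and \eqref{Eq:Res} with $g=j'(u)$ now give the expansion of $\delta J$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Le:Flow}]
Let $\alpha<\infty$. Let $a$ and $a_t$ be the bilinear forms of $\G$ and $\Phi_t(\G)$, let $u_t$ be the state of $\Phi_t(\G)$, and write $\hat w=w\circ\Phi_{-t}$ and $g=j'(u)$. A change of variables gives
\[
a_t(\hat w,\hat z)=a(w,z)+t\,a'(w,z)+O(t^2)\|w\|_a\|z\|_a,\qquad|a'(w,z)|\leq C\|w\|_a\|z\|_a,
\]
where $-a'(u,p)$ is the sum of the last two terms of $D_\alpha(\G)$. Also $\|\hat w-w\|_{L^2}\leq C|t|\|\nabla w\|_{L^2}$. Hence, for all $z\in H^1(\Om)$,
\[
\Big|a_t(\hat u,z)-\int fz\Big|+\Big|a_t(\hat p,z)-\int gz\Big|\leq C|t|\,\|z\|_{a_t}.
\]
In particular $\|u_t-\hat u\|_{a_t}\leq C|t|$. Up to errors $O(t^2)$, we thus have
\begin{align*}
\mathcal J_\alpha(\Phi_t(\G))-\mathcal J_\alpha(\G)&=\int g(\hat u-u)+a_t(\hat p,u_t-\hat u)\\
&=\int g(\hat u-u)+\int f(\hat p-p)-t\,a'(u,p).
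\end{align*}
Let $w$ be $u$ or $p$. The $L^1$ norm of $\nabla w$ within distance $2\delta$ of $\partial\Om$ is $O(\sqrt\delta)$. By interior regularity, the $L^2$ norm of $D^2w$ beyond distance $\delta/2$ is $O(1/\delta)$. With $\delta=|t|^{2/3}$, we get
\[
\|\hat w-w+t\,\xi\cdot\nabla w\|_{L^1}\leq C|t|\big(\sqrt\delta+|t|/\delta\big)\leq C|t|^{4/3}.
\]
This proves the expansion.

For the last claim, the integrals over $\Om$ and over $S\cap\G$ in $D_\alpha(S)-D_\alpha(\G)$ are $O(|\delta F|^{1/2})$ by Lemma \ref{Le:Ord}. The integral over $S\triangle\G$ involves only the state of the larger set, which is $u\wedge u'$. It is bounded by $C\alpha\int_{S\triangle\G}uu'=C|\delta F|$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ACS} N. Aguilera, L. Caffarelli, J. Spruck. An optimization problem in heat conduction. \emph{Ann. Scuola Norm. Sup. Pisa} 14, 1987.
\bibitem{Ai} H. Aikawa. Equivalence between the boundary Harnack principle and the Carleson estimate. \emph{Math. Scand.} 103, 2008.
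\bibitem{AS} M. Allen, M. Smit Vega Garcia. The fractional unstable obstacle problem. arXiv:1811.12497.
\bibitem{ASW} J. Andersson, H. Shahgholian, G. S. Weiss. On the singularities of a free boundary through Fourier expansion. \emph{Invent. Math.} 187, 2012.
\bibitem{AuS} A. Audrito, J. Serra. Interface regularity for semilinear one-phase problems. \emph{Adv. Math.} 403, 2022.
\bibitem{BN} H. Berestycki, L. Nirenberg. On the method of moving planes and the sliding method. \emph{Bol. Soc. Brasil. Mat.} 22, 1991.
\bibitem{BDM} G. Buttazzo, G. Dal Maso. An existence result for a class of shape optimization problems. \emph{Arch. Rational Mech. Anal.} 122, 1993.
\bibitem{BMMTV} G. Buttazzo, F. P. Maiale, D. Mazzoleni, G. Tortone, B. Velichkov. Regularity of the optimal sets for a class of integral shape functionals. arXiv:2212.09118.
\bibitem{CC} L. Caffarelli, A. C\'ordoba. Phase transitions: uniform regularity of the intermediate layers. \emph{J. Reine Angew. Math.} 593, 2006.
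\bibitem{CRS} L. Caffarelli, J.-M. Roquejoffre, Y. Sire. Variational problems with free boundaries for the fractional Laplacian. \emph{J. Eur. Math. Soc.} 12, 2010.
\bibitem{CD} M. Costabel, M. Dauge. A singularly perturbed mixed boundary value problem. \emph{Comm. Partial Differential Equations} 21, 1996.
\bibitem{DLO} C. Dapogny, N. Lebbe, \'E. Oudet. Optimization of the shape of regions supporting boundary conditions. \emph{Numer. Math.} 146, 2020.
\bibitem{DDEMM} G. David, S. Decio, M. Engelstein, S. Mayboroda, M. Michetti. Dimension and structure of the Robin harmonic measure on rough domains. arXiv:2410.23914.
\bibitem{De} J. Denzler. Windows of given area with minimal heat diffusion. \emph{Trans. Amer. Math. Soc.} 351, 1999.
\bibitem{DR} D. De Silva, J.-M. Roquejoffre. Regularity in a one-phase free boundary problem for the fractional Laplacian. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 29, 2012.
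\bibitem{DS1} D. De Silva, O. Savin. Regularity of Lipschitz free boundaries for the thin one-phase problem. \emph{J. Eur. Math. Soc.} 17, 2015. Numbering as in arXiv:1205.1755.
\bibitem{DS2} D. De Silva, O. Savin. Thin one-phase almost minimizers. \emph{Nonlinear Anal.} 193, 2020. Numbering as in arXiv:1812.03094.
\bibitem{FMP} L. Ferreri, I. Mazari-Fouquer, R. Prunier. Unstable free boundary problems in optimal control theory: existence and regularity. arXiv:2605.00694.
\bibitem{Ha} T. Hara. Boundary Harnack principle for $p$-harmonic functions on uniform domains. arXiv:2612.00618.
\bibitem{MaP} S. Mayboroda, A. Pacati. Robin harmonic measure with a variable permeability parameter. arXiv:2510.22354.
\bibitem{MP} I. Mazari, Y. Privat. Qualitative analysis of optimisation problems with respect to non-constant Robin coefficients. arXiv:2110.05930.
\bibitem{MPV} D. Mazzoleni, B. Pellacci, G. Verzini. Asymptotic spherical shapes in some spectral optimization problems. arXiv:1811.01623.
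\bibitem{PSS} A. Petrosyan, W. Shi, Y. Sire. Singular perturbation problem in boundary/fractional combustion. \emph{Nonlinear Anal.} 138, 2016.
\bibitem{Sa} O. Savin. Regularity of flat level sets in phase transitions. \emph{Ann. of Math.} 169, 2009.
\bibitem{Wa} K. Wang. A new proof of Savin's theorem on Allen--Cahn equations. \emph{J. Eur. Math. Soc.} 19, 2017.
\end{thebibliography}
\end{document}
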